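# GAUSSIAN VOLUME WITHOUT DIMENSION: HOW MANY VOTES MEASURE THE CHANCE OF IMPROVING EVERY CLIENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy server step improves all $n$ clients of a federation, to first order, exactly when the noise falls in a polyhedron with at most $n$ facets. The Gaussian measure $p$ of this polyhedron is often tiny. Monte Carlo needs about $1/p$ trials to estimate it, and volume algorithms need a number of queries polynomial in the dimension. We show that neither cost is necessary. The Gaussian measure of every intersection of $n$ halfspaces is preserved, up to relative error $\varepsilon$, by a random sketch of dimension $\mathrm{poly}(\log n,\log(1/p),1/\varepsilon)$. Given an interior ball, it can therefore be estimated with polylogarithmically many membership queries, in any dimension. For cones, the dependence on $n$ also disappears. The main step is a multiplicative bound on how fast the Gaussian measure of a polyhedron can change under dilation. We then prove that convexity alone gives no such speedup. For symmetric convex bodies in high dimension, estimation and sampling both require $\Omega(1/p)$ membership queries, so plain Monte Carlo is optimal up to a constant.

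## 1 INTRODUCTION

Anonymous (2027) propose to measure the room for common descent in federated learning by the Gaussian volume $\alpha$ of the *agreement cone*, the set of directions that lower every client's loss. They meet several obstacles. The volume can be exponentially small, so their dimension-free estimator targets a surrogate, the statistical dimension. Their sketching variant has no guarantee uniform over configurations. Their method needs the individual client updates. Finally, when the mean aggregate lies outside the cone, they have no quantitative handle on the probability that all clients improve.

Behind these obstacles is a general question. Let $K\subseteq\mathbb R^d$ be convex, with Gaussian measure $p$. Monte Carlo estimates $p$ with $O(1/p)$ membership queries, whatever the dimension. Volume algorithms use $\mathrm{poly}(d)$ queries, even when $p$ is exponentially small (Dyer et al., 1991). *Can one algorithm be independent of $d$ and polylogarithmic in $1/p$?* Table 1 gives the answer.

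**Table 1:** Membership queries needed for constant relative error, uniformly in $d$. An interior ball is given, and its size enters logarithmically.

| Class of sets | Queries |
|---|---|
| Convex cones | $\mathrm{poly}(\log(1/p))$ |
| Intersections of $n$ halfspaces | $\mathrm{poly}(\log(1/p),\log n)$ |
| Symmetric convex bodies | $\Theta(1/p)$ |

Our contributions are the following:

- We show that a sketch of polylogarithmic dimension preserves the Gaussian measure of any polyhedron in relative error (Theorem 1). Thus a multivariate normal probability $p$ can be estimated from $\mathrm{polylog}(n/p)$ samples, with the covariance unknown.
- We obtain an estimator that uses only yes/no votes, and one that runs in almost linear time when $\log(1/p)=n^{o(1)}$ (Theorem 2). Both allow a misaligned mean aggregate.
- We prove the underlying inequality: the logarithmic derivative of the Gaussian measure of a polyhedron under dilation is at most $\mathrm{polylog}(n/p)$ (Theorem 5).
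- We prove the tight lower bound $\Omega(1/p)$ for symmetric convex bodies, against adaptive randomized algorithms (Theorem 6).

## 2 RELATED WORK

**Volume and sampling:** Cousins & Vempala (2018) estimate the Gaussian measure of a convex set containing the unit ball with $\widetilde O(d^3)$ queries. Recent bounds for rounding and for polytope sampling remain polynomial in the dimension or in the number of facets (Liu et al., 2026; Gu et al., 2026). The lower bound of Rademacher & Vempala (2008) is also stated in terms of $d$. Nearly dimension-free sampling is known for Gaussians tilted by a Lipschitz convex potential, at a cost polynomial in the Lipschitz constant (Gopi et al., 2022); see also arXiv:2612.35381 on Gaussian tilting. A hard constraint has no Lipschitz constant. Practical orthant estimators work in dimension $n$ (Genz & Bretz, 2009; Botev, 2017).

**Dimension reduction and Gaussian polyhedra:** A random subspace samples an arbitrary subset of the sphere accurately (Raz, 1999; Klartag & Regev, 2011). Lemma 4 is a Gaussian form of that principle, and our result for cones follows quickly from it. For polyhedra, the earlier results we know have *additive* error. They include Nazarov's surface-area bound (see Klivans et al., 2008), the dimension reduction of Chattopadhyay et al. (2019), and the $O(\log n)$ bound on the derivative of the measure under dilation (De et al., 2024). Turning these into relative bounds costs a power of $1/p$. Our lower bound starts from the random polytopes of Nazarov (2003), which Chen et al. (2025) used for lower bounds in convexity testing.

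## 3 PROBLEM SETUP

### 3.1 The success event

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $z\sim\gamma$. The clients have gradients $g_1,\dots,g_n$, and the server steps against the noisy aggregate $\bar g+\sigma z$. Up to a null set, every client improves to first order exactly when $z$ lies in

$$K=\{z:\langle g_i,\bar g+\sigma z\rangle\ge0\ \text{ for all } i\}.\tag{1}$$

For $\bar g=0$ this is a cone and $\gamma(K)=\alpha$. For finite steps and convex losses, the success event is a general convex set.

Throughout, $K$ is closed and convex, and $p>0$ is a known lower bound on $\gamma(K)$. We write

$$L=\log(e/p),\qquad \ell=\log(en).$$

The letters $C$ and $c$ denote universal constants. We count arithmetic operations on real numbers and allow exact Gaussian samples.

### 3.2 Votes

A *vote* is a membership query. The server proposes a point and learns one bit: whether it lies in $K$. We say that $K$ is *$r_0$-centered*, for $r_0\le1$, if the algorithm is given a ball $x_0+r_0B^d\subseteq K$ with $\|x_0\|\le1/r_0$.

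In (1), suppose a unit vector $v$ has cosine at least $\tau_0>0$ with every $g_i$. Then $K$ contains the unit ball around $v/\tau_0-\bar g/\sigma$. Our bounds are polynomial in $\log(1/r_0)$, so the margin and the signal-to-noise ratio enter only through their logarithms.

### 3.3 The sketch

Let $Z\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. Define

$$S=\{y\in B^m: Zy\in K\},\qquad Y=\frac{\operatorname{vol}(S)}{\operatorname{vol}(B^m)}.\tag{2}$$

The set $S$ is convex and lives in dimension $m$. In (1), client $i$ needs only $Z^\top g_i$ and $\langle g_i,\bar g\rangle$ to vote on a point of $B^m$.

## 4 ESTIMATING THE VOLUME

**Theorem 1 (Sketching preserves volume)** *Let $\gamma(K)\ge p$ and $\varepsilon\in(0,1)$. Then*

$$\mathbb E\,|Y-\gamma(K)|\le\varepsilon\,\gamma(K)$$

*in each of the following cases.*

*(i) $K$ is a cone and $m\ge CL^2/\varepsilon^2$.*

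*(ii) $K$ is an intersection of $n$ halfspaces and $m\ge CL^4\ell^3/\varepsilon^2$.*

There is no assumption on the margin, the rank, or the position of $K$. If $K=\{z:V^\top z\le s\}$, then $Y$ depends only on $s$ and the columns of $V^\top Z$. These are $m$ independent samples from $\mathcal N(0,V^\top V)$. So $\mathrm{polylog}(n/p)$ samples determine the probability of an event that, typically, none of them exhibits.

---
**Algorithm 1** SKETCHVOLUME

**Require:** votes on $K$, center $x_0$, sketch size $m$, tolerance $\tau$

1. Draw $Z\in\mathbb R^{d\times m}$.
2. Define $h(y)=\inf\{s>0:x_0+(Zy-x_0)/s\in K\}$, evaluated by bisection.
3. Minimize $h$ over $B^m$ to accuracy $\tau/2$. This locates a ball inside $S_\tau=\{y\in B^m:h(y)\le1+\tau\}$.
4. **Return** an estimate of $\operatorname{vol}(S_\tau)/\operatorname{vol}(B^m)$ from a volume algorithm.
---

**Theorem 2 (Dimension-free estimation)** *Let $K$ be an intersection of $n$ halfspaces with $\gamma(K)\ge p$. With probability at least $0.9$, one can estimate $\gamma(K)$ within a factor $1\pm\varepsilon$ at either of the following costs.*

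*(i) **Votes.** If $K$ is $r_0$-centered, Algorithm 1 uses $\mathrm{poly}(L,\ell,1/\varepsilon,\log(1/r_0))$ votes. For an arbitrary closed convex cone, the same holds with $\ell$ omitted.*

*(ii) **Explicit input.** If $K=\{z:V^\top z\le s\}$ is given explicitly, then $(\mathrm{nnz}(V)+n)\cdot\mathrm{poly}(L,\ell,1/\varepsilon)$ operations suffice. No center is needed.*

For cones, no estimator can use a smaller order of samples than Theorem 1(i).

**Proposition 3 (Sample complexity)** *Let $n\ge16$ and $\varepsilon\le1/2$. Suppose an estimator sees $m$ samples of a centered Gaussian vector in $\mathbb R^n$ with unknown covariance. Suppose that, with probability $2/3$, it estimates the orthant probability within $1\pm\varepsilon$ whenever that probability is at least $2^{-n}$. Then $m\ge cn^2/\varepsilon^2$.*

## 5 THEORETICAL ANALYSIS

A uniform point of $B^m$ has a direction and a length, and each causes an error in (2). The first error is small for every set. The second is small for polyhedra, but for general convex bodies no algorithm can avoid the underlying difficulty. Proofs are in Appendix C.

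### 5.1 Random directions sample every set

Let $\omega$ denote the uniform probability measure on a unit sphere.

**Lemma 4** *Let $A\subseteq\mathbb R^d$ be Borel, with $\gamma(A)\ge e^{-L}$, and let $m\ge L^2$. Then $Y_A=\omega\{\theta\in\mathbb S^{m-1}:Z\theta\in A\}$ has mean $\gamma(A)$ and variance at most $C\gamma(A)^2L^2/m$.*

For a cone, length is irrelevant and $Y=Y_K$. This proves Theorem 1(i).

### 5.2 Polyhedra are insensitive to the noise level

For other sets, $Y_K$ measures a subset of the sphere with no convex structure. Passing to the ball restores convexity, but changes the noise level by about $1/m$. For a Euclidean ball of radius $\sqrt d$, that change is ruinous unless $m\gg\sqrt d$. Polyhedra behave differently, even deep in the tail.

**Theorem 5 (Relative stability under dilation)** *Let $K\subseteq\mathbb R^d$ be an intersection of $n$ halfspaces with $\gamma(K)=e^{-k}>0$. Then*

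$$-2k\ \le\ \frac{d}{dt}\log\gamma(e^tK)\Big|_{t=0}\ =\ d-\mathbb E\big[\|z\|^2\mid z\in K\big]\ \le\ C\big((k+1)\,\ell\big)^3.\tag{3}$$

Cubes with $1\le k\le\sqrt n$ have derivative of order $k\ell$, so both factors are needed.

The proof shows that a typical point of $K$ can be moved a short distance to gain slack in every constraint. If it could not, a convex combination of nearly active normals would almost vanish. Because $K$ is not too small near that point, these normals lie close to a subspace of dimension $O(k+1)$. Carathéodory's theorem then makes the combination sparse. A union bound over sparse combinations rules it out.

### 5.3 Convexity alone does not beat Monte Carlo

**Theorem 6 (Lower bound)** *Let $p$ be smaller than a universal constant, let $\beta\in[1/L,1/2]$, and let $d\ge\exp(30L^2/\beta)$. Consider symmetric convex bodies $K$ with $B^d\subseteq K\subseteq2\sqrt d\,B^d$ and $\gamma(K)\ge p$. Suppose a randomized algorithm uses at most $Q$ votes and does one of the following for every such $K$:*

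*(i) it estimates $\gamma(K)$ within a factor $1\pm1/4$ with probability $2/3$;*

*(ii) it samples from $\gamma(\cdot\mid K)$ within total variation distance $1/3$.*

*Then $Q\ge c\,p^{\beta-1}$. In particular, $Q\ge c/p$ once $d\ge\exp(30L^3)$.*

Both tasks can be done with $O(1/p)$ independent Gaussian trials, so the last bound is tight. The case $\beta=1/2$ also excludes a cost of $\mathrm{poly}(L,\log d)$.

**The mechanism:** The hard body has many layers of random constraints, from coarse to fine. Repairing a violated layer requires a move that re-randomizes all finer layers. Ordinarily, an algorithm could shrink its query to switch off the fine layers, and then repair the coarse ones first. We add a multiple of the Euclidean norm to each constraint so that shrinking switches off the *coarse* layers first. A layer is then visible only when all finer layers are satisfied, and each repair destroys the work that revealed it.

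## 6 CONCLUSION

The probability that a noisy step improves every client to first order can be estimated directly. The number of votes is polylogarithmic in that probability and in the number of clients, and does not depend on the model dimension. For general convex success events, Monte Carlo is optimal among dimension-free methods that use votes.

**Limitations and future work:** The exponents are large, and we make no claim of practical speed. The estimator needs a lower bound on the probability, and the voting version needs one interior ball. We do not know whether the right side of (3) can be lowered to $C(k+1)\ell$. Theorem 6 concerns membership queries in dimension quasi-polynomial in $1/p$. It remains open whether separating hyperplanes allow a polylogarithmic cost for all convex sets.

## A OVERVIEW OF THE APPENDIX

Appendix B lists the standard facts we use. Appendix C proves the upper bounds (C.1–C.5) and then the lower bounds (C.6–C.7).

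## B STANDARD FACTS

**(F1) Concentration.** If $f$ is 1-Lipschitz, each of the events $f(z)\ge\mathbb Ef+t$ and $f(z)\le\mathbb Ef-t$ has probability at most $e^{-t^2/2}$.

**(F2) Noise stability.** For standard Gaussian vectors $z,z'$ with correlation $\rho$, let $\mathcal S_A(\rho)=\mathbb P(z\in A,z'\in A)$. This is a power series in $\rho$ with nonnegative coefficients and constant term $\gamma(A)^2$. For $\rho\in[0,1]$, hypercontractivity gives $\mathcal S_A(\rho)\le\gamma(A)^{2/(1+\rho)}$ (Nelson, 1973).

**(F3) Shifts.** We have $\gamma(A+w)\le\gamma(A)+\|w\|$ and $\gamma(A+w)^2\le e^{\|w\|^2}\gamma(A)$. If $A=-A$, then $\gamma(A+w)\ge e^{-\|w\|^2/2}\gamma(A)$.

**(F4) Log-concavity.** The measure $\gamma$ is log-concave. Conditioned on a convex set, it has log-concave marginals and covariance at most $I$ (Brascamp & Lieb, 1976). The standard deviation of a nonnegative log-concave random variable is at most its mean.

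**(F5) Algorithms.** Given membership access to a convex set in $B^m$ and a ball of radius $r$ inside it, its volume can be estimated within $1\pm\varepsilon$, with probability $0.99$, at cost $\mathrm{poly}(m,1/\varepsilon,\log(1/r))$ (Dyer et al., 1991). An $H$-Lipschitz convex function on $\mathbb R^m$ can be minimized over $B^m$ to accuracy $\tau$ with $\mathrm{poly}(m,\log(H/\tau))$ evaluations, each to that many bits (Grötschel et al., 1988, Section 4.3).

## C PROOFS

### C.1 Proof of Lemma 4

Write $a=\gamma(A)$. Each $Z\theta$ is standard Gaussian, so $\mathbb EY_A=a$. Also $\mathbb EY_A^2=\mathbb E\,\mathcal S_A(\rho)$, where $\rho=\langle\theta,\theta'\rangle$ for independent uniform directions. The law of $\rho$ is symmetric. Hence $\operatorname{Var}Y_A=\mathbb Ef(\rho)$, where $f$ collects the terms of $\mathcal S_A$ of positive even degree.

By (F2), $f(\rho)\le a^2e^{2L|\rho|}$. For $|\rho|\le1/L$, nonnegativity of the coefficients gives $f(\rho)\le L^2\rho^2f(1/L)$. In all cases, therefore,

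$$f(\rho)\le e^2a^2L^2\rho^2e^{2L|\rho|}.$$

Since $\mathbb P(|\rho|>t)\le2e^{-mt^2/2}$ and $L\le\sqrt m$, the expectation is at most $Ca^2L^2/m$. ∎

### C.2 A convex set has few thin directions

**Lemma 7** *Let $K$ be closed and convex with $\gamma(K)\ge e^{-k}$, and let $b$ be the mean of $\gamma(\cdot\mid K)$. Then $\|b\|^2\le2k$. There are a subspace $E$ with $\dim E\le12k$ and a matrix $P_{E^\perp}\preceq\bar\Sigma\preceq I$ with $\det\bar\Sigma\ge e^{-8k}$ such that*

$$\langle t,b\rangle+\tfrac1{\sqrt2}\|\bar\Sigma^{1/2}t\|\le s\quad\text{whenever }\langle t,\cdot\rangle\le s\text{ on }K.\tag{4}$$

Let $\Sigma$ be the covariance of $\gamma(\cdot\mid K)$, with eigenvalues $\sigma_i$. The relative entropy of this measure with respect to $\gamma$ is at most $k$. Gaussians maximize entropy at fixed covariance, so

$$\|b\|^2+\sum_i(\sigma_i-1-\log\sigma_i)\le2k.$$

All summands are nonnegative. A summand with $\sigma_i\le1/2$ is at least $\frac14\log(1/\sigma_i)$. Let $E$ be spanned by the corresponding eigenvectors. Let $\bar\Sigma$ equal $\Sigma$ on $E$ and $I$ on $E^\perp$. Then $\log(1/\det\bar\Sigma)\le8k$ and $\dim E\le8k/\log2\le12k$.

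Finally, apply (F4) to $s-\langle t,z\rangle$ conditioned on $z\in K$. It gives $\|\Sigma^{1/2}t\|\le s-\langle t,b\rangle$. Since $\bar\Sigma\preceq2\Sigma$, (4) follows. ∎

### C.3 Proof of Theorem 5

Take $p=e^{-k}$, so that $L=k+1$. Let $b$ and $\Sigma$ be the mean and covariance of $\gamma(\cdot\mid K)$. The point $b$ is interior to $K$, so we can write

$$K_0=K-b=\{y:\langle t_i,y\rangle\le1,\ i=1,\dots,n\}.$$

Set $t_0=0$. The polar of $K_0$ is $T=\operatorname{conv}\{t_0,\dots,t_n\}$. For a small universal constant $c_0\le1/2$, put

$$\delta=\frac{c_0}{L\ell},\qquad M=\lfloor24L\rfloor+3.$$

**Typical points.** For $x\in K$, let $K_x=\{w:\sqrt{1-\delta}\,x+\sqrt\delta\,w\in K\}$. Call $x$ *typical* if

- (a) $\gamma(K_x)\ge p/4$, and
- (b) the projection of $x$ onto the span of any set of at most $M$ of the $t_i$ has norm at most $C_1\sqrt{L\ell}$.

Let $A\subseteq K$ be the set where (a) fails. By (F2),

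$$\gamma(A)^2\le\mathcal S_A(\sqrt{1-\delta})\le\int_A\gamma(K_x)\,d\gamma(x)\le\gamma(A)\,p/4.$$

So $\gamma(A)\le p/4$. By (F1) and a union bound over at most $(n+1)^M$ subspaces, (b) fails on a set of measure at most $p/4$, for a suitable universal $C_1$. Typical points thus have measure at least $p/2$.

**Short combinations of normals are slack.** We claim that, for typical $x$,

$$v\in T\ \text{ and }\ \|v\|\le\sqrt{\delta/L}\quad\Longrightarrow\quad\langle v,x-b\rangle\le1-\delta.\tag{5}$$

Suppose a convex combination $v=\sum_i\lambda_it_i$ violates (5). By (a), $\gamma(K_x)\ge e^{-2L}$. Lemma 7 applied to $K_x$ gives a vector $b_x$ with $\|b_x\|\le2\sqrt L$ and a subspace $E$ with $\dim E\le24L$. By (4), for every $i$,

$$\sqrt{\delta/2}\,\|P_{E^\perp}t_i\|\le1-\big\langle t_i,\ \sqrt{1-\delta}\,x+\sqrt\delta\,b_x-b\big\rangle.$$

Average with the weights $\lambda_i$, and write $\zeta=\sum_i\lambda_i\|P_{E^\perp}t_i\|$. Then

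$$\sqrt{\delta/2}\;\zeta\le1-\sqrt{1-\delta}\,\langle v,x-b\rangle+\delta\|v\|\|b\|+\sqrt\delta\,\|v\|\|b_x\|\le2\delta+\delta+2\delta.$$

Hence $\zeta\le8\sqrt\delta$.

Now apply Carathéodory's theorem to the points

$$\big(P_Et_i,\ \|P_{E^\perp}t_i\|,\ \langle t_i,x-b\rangle\big)\in E\times\mathbb R^2.$$

It gives weights $\lambda_i'$, at most $M$ of them nonzero, with the same three averages. The vector $v'=\sum_i\lambda_i't_i$ satisfies

$$\|v'\|\le\|P_Ev\|+\zeta\le9\sqrt\delta,\qquad\langle v',x-b\rangle>1/2.$$

But (b) and $\|b\|\le\sqrt{2L}$ give $\langle v',x-b\rangle\le9(C_1+2)\sqrt{c_0}$. For small $c_0$ this is a contradiction, which proves (5).

**Typical points are close to a smaller copy of $K$.** Let $R=\sqrt{\delta L}$. For typical $x$ and every $v\in T$,

$$\langle v,x-b\rangle\le1-\delta+R\|v\|.$$

For short $v$ this follows from (5). For the other $v$ we have $R\|v\|\ge\delta$, and it follows from $x\in K$. Consequently

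$$x-b\in(1-\delta)K_0+RB^d.\tag{6}$$

Indeed, otherwise some $u\ne0$ would satisfy $\langle u,x-b\rangle>(1-\delta)s+R\|u\|$, where $s=\sup_{K_0}\langle u,\cdot\rangle\in(0,\infty)$. Then $v=u/s\in T$ would violate the previous inequality.

**Covering the ball.** We use the packing argument behind the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3). Let $D=K_0\cap(-K_0)$, and take $\bar\Sigma$ from Lemma 7 applied to $K$. By (4), $\|\bar\Sigma^{1/2}t_i\|\le\sqrt2$. A union bound gives $\mathbb P(\bar\Sigma^{1/2}z\in4\sqrt\ell\,D)\ge1/2$. The density of $\mathcal N(0,\bar\Sigma)$ is at most $e^{4k}$ times that of $\gamma$. Therefore

$$\gamma(4\sqrt\ell\,D)\ge\tfrac12e^{-4k}.$$

Suppose $w_1,\dots,w_J\in RB^d$ are such that the sets $w_j+(\delta/4)D$ are disjoint. Scale these sets by $16\sqrt\ell/\delta$ and add their measures using (F3). This gives

$$\log J\le128\,\ell R^2/\delta^2+4k+1\le C(L\ell)^2.$$

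For a maximal such family, the sets $w_j+(\delta/2)D$ cover $RB^d$. By (6), the typical points are then covered by the sets $w_j+b+(1-\delta/2)K_0$. One of these has measure at least $p/(2J)$. By (F3),

$$\gamma\big(b+(1-\delta/2)K_0\big)\ge\Big(\frac p{2J}\Big)^2e^{-R^2}\ge e^{-C(L\ell)^2}.\tag{7}$$

**From one smaller copy to the derivative.** By (F4), $\phi(t)=\log\gamma(b+tK_0)$ is concave for $t>0$. A change of variables gives

$$\phi'(1)=d-\mathbb E[\langle z,z-b\rangle\mid z\in K]=d-\operatorname{tr}\Sigma\ge0.$$

Concavity and (7) yield

$$d-\operatorname{tr}\Sigma\le\frac{\phi(1)-\phi(1-\delta/2)}{\delta/2}\le C(L\ell)^3.$$

The same change of variables, now about the origin, gives the equality in (3). The quantity there equals $d-\operatorname{tr}\Sigma-\|b\|^2$, and $\|b\|^2\le2k$. ∎

### C.4 Proof of Theorem 1

Part (i) was deduced in Section 5.1. For part (ii), let $F(t)=\gamma(e^tK)$. Each $e^tK$ is an intersection of $n$ halfspaces. By Theorem 5, $|(\log F)'(t)|\le\Gamma$ whenever $F(t)\ge p/e$, where $\Gamma=C(L\ell)^3$. By continuity, for $0\le t\le1/\Gamma$,

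$$|\log F(t)-\log F(0)|\le\Gamma t,\qquad|F(t)-F(0)|\le2\Gamma tF(0).$$

A uniform point of $B^m$ has the form $e^{-U}\theta$, where $\theta$ is uniform and $U$ is an independent exponential variable of mean $1/m$. So $Y=\mathbb E_U\,Y_{e^UK}$. Apply Lemma 4 for each value $U\le1/\Gamma$, and bound the error by $1$ otherwise:

$$\mathbb E|Y-F(0)|\le\frac{CL}{\sqrt m}F(0)+\frac{2\Gamma}mF(0)+e^{-m/\Gamma}.$$

If $m\ge C'L^4\ell^3/\varepsilon^2$ with $C'$ large, each term is at most $\varepsilon F(0)/3$. ∎

### C.5 Proof of Theorem 2

Choose $m\ge2$ from Theorem 1 with accuracy $\varepsilon/1000$. With probability $0.99$, we have $|Y-\gamma(K)|\le\varepsilon\gamma(K)/10$. In particular, $Y\ge p/2$.

**(i) Votes.** Let $f$ be the gauge of $K-x_0$, so that $h(y)=f(Zy-x_0)$. Projecting $z$ onto $K$ shows that

$$f(z)\le1+\frac{\operatorname{dist}(z,K)+\|x_0\|}{r_0}.$$

By (F1), $\mathbb E\operatorname{dist}(z,K)\le\sqrt{2L}$. Put $H=200m\big(1+\sqrt{2L}/r_0+1/r_0^2\big)$. With probability $0.99$, the columns $z_j$ of $Z$ satisfy $\sum_j\big(f(z_j)+f(-z_j)\big)\le H$. Then $h$ is convex and $H$-Lipschitz, and $h(0)\le H$. Bisection evaluates it with logarithmically many votes.

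Since $S$ is nonempty, (F5) finds $y_0\in B^m$ with $h(y_0)\le1+\tau/2$. Then $S_\tau$ contains the ball of radius $\tau/(4H)$ around $(1-\tau/(4H))y_0$. Membership in $S_\tau$ takes one vote. So (F5) estimates $Y_\tau=\operatorname{vol}(S_\tau)/\operatorname{vol}(B^m)$ within $1\pm\varepsilon/10$, at cost $\mathrm{poly}(m,1/\varepsilon,\log(H/\tau))$.

It remains to compare $Y_\tau$ with $Y$. The set $S_\tau$ is the sketch of $K^\tau=x_0+(1+\tau)(K-x_0)\supseteq K$. Hence $Y_\tau\ge Y$ and

$$\mathbb E[Y_\tau-Y]=\mathbb E_U\big[\gamma(e^UK^\tau)-\gamma(e^UK)\big].$$

A constraint of $e^UK$ with unit normal $a$ and threshold $s$ moves to $s_\tau=s+\tau(s-\xi)$, where $\xi=e^U\langle a,x_0\rangle\le s$. Let $\varphi$ be the standard normal density. The Gaussian mass swept out grows in $\tau$ at rate

$$(s-\xi)\varphi(s_\tau)\le(s_\tau-\xi)\varphi(s_\tau)\le1+|\xi|.$$

Since $\mathbb Ee^U\le2$, we get $\mathbb E[Y_\tau-Y]\le3n\tau/r_0$. For a cone, $K^\tau=K-\tau x_0$, and (F3) gives the same bound with $n=1$.

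Take $\tau=\varepsilon pr_0/(3000n)$. Then $Y_\tau-Y\le\varepsilon p/10$ with probability $0.99$. Adding the errors and failure probabilities proves (i).

**(ii) Explicit input.** Forming $V^\top Z$ costs $O(m\cdot\mathrm{nnz}(V))$. After that, membership and separation for $S$ cost $O(nm)$. The inradius of a convex body is at least its volume divided by its surface area. As $S\subseteq B^m$ and $Y\ge p/2$, the inradius of $S$ is at least $p/(2m)$. Tighten every constraint by distance $p/(4m)$. The ellipsoid method finds a feasible point in $\mathrm{poly}(m,L)$ steps, and hence a ball of radius $p/(4m)$ in $S$. Now apply (F5). ∎

### C.6 Proof of Proposition 3

Let $t=16\varepsilon/n\le1/2$. Compare the covariance $I$ with the covariance $\Sigma_1$ given by $\Sigma_1^{-1}=I-(t/n)\mathbf1\mathbf1^\top$. The log-likelihood ratio at $x$ is

$$\tfrac12\log(1-t)+\frac t{2n}\Big(\sum_ix_i\Big)^2.$$

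Under $\mathcal N(0,I)$ conditioned on the orthant, its mean is at least $-t+tn/\pi\ge4\varepsilon$. By Jensen's inequality, the orthant probability under $\Sigma_1$ is at least $e^{4\varepsilon}2^{-n}$. Since $e^{4\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$, the estimator distinguishes the two laws with advantage $1/3$.

The relative entropy per sample is $\frac12(-t-\log(1-t))\le t^2/2$. Pinsker's inequality gives $m\ge4/(9t^2)$. ∎

### C.7 Proof of Theorem 6

Here $o(1)$ refers to $p\to0$, uniformly in $\beta$, $d$ and the algorithm. We write $\overline\Phi$ for the standard normal upper tail.

**The random body.** Set

$$k=\log\frac1{3p},\qquad N=\lceil e^k\rceil,\qquad r=\lceil k/\beta\rceil,\qquad\mu=k/r,\qquad\Lambda=N^5,\qquad\kappa=1/N.$$

Then $r\le L^2\le N$ and $d\ge\Lambda^{6r}$. For layers $j=1,\dots,r$, put

$$s_j=\Lambda^j,\qquad\lambda_j=\Lambda^{3r-j},\qquad\delta_j=N/s_j.$$

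Note that $s_j$ increases with $j$ while $\lambda_j$ decreases.

Let $\Pi_1,\dots,\Pi_r$ be independent Poisson processes on $\mathbb R^d$, where $\Pi_j$ has intensity $\mu\gamma/(2\overline\Phi(s_j))$. With $R=\sqrt d+N$, define

$$K=\Big\{z\in RB^d:\ |\langle a,z\rangle|+\Big(\frac{\lambda_j}{s_j}-s_j\Big)\|z\|\le\frac{\lambda_j}{s_j}R\ \text{ for all }j\text{ and }a\in\Pi_j\Big\}.$$

Since $\lambda_j\ge s_j^2$, this set is symmetric and convex. By (F1), the expected number of points with $\|a\|>2\sqrt d$ is at most $ke^{s_r^2-d/2}=o(1)$. If there are none, $K$ contains $B^d$.

For $z\ne0$, write $\theta=z/\|z\|$ and $u=R/\|z\|-1$. Define

$$W_j(\theta)=s_j\max_{a\in\Pi_j}\big(|\langle a,\theta\rangle|-s_j\big)_+,$$

with an empty maximum equal to $0$. Then

$$z\in K\iff W_j(\theta)\le\lambda_ju\ \text{ for all }j.\tag{8}$$

The value $W_j(\theta)$ depends only on the points of $\Pi_j$ in $H_j(\theta)=\{a:|\langle a,\theta\rangle|>s_j\}$. This set has intensity $\mu$.

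**Two tail estimates.** Use the metric $\operatorname{dist}(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|$. For $t\ge s\ge1$, we have $1-2s(t-s)\le\overline\Phi(t)/\overline\Phi(s)\le e^{-(t^2-s^2)/2}$. This yields:

- **(T1)** The points $a$ that force $W_j(\theta)>w\ge0$ have intensity between $\mu(1-2w)$ and $\mu e^{-w}$.
- **(T2)** If $\operatorname{dist}(\theta,\theta')>\delta_j$, then $H_j(\theta)\cap H_j(\theta')$ has intensity at most $2\mu e^{-N^2/8}$.

For (T2), a point of the intersection satisfies $|\langle a,\theta\pm\theta'\rangle|>2s_j$ for one of the two signs. Both of these Gaussian variables have variance at most $4-\delta_j^2$.

**The volume.** Let $A_w=\{\theta:W_j(\theta)\le w\text{ for all }j\}$. Then $\mathbb E\,\omega(A_0)=e^{-k}$. By (T2), two directions more than $\delta_1$ apart both lie in $A_0$ with probability $(1+o(1))e^{-2k}$. Two independent uniform directions are within $\delta_1$ with probability at most $4/d=o(e^{-2k})$. So $\operatorname{Var}\omega(A_0)=o(e^{-2k})$. By (T1), $\mathbb E\,\omega(A_\kappa\setminus A_0)=o(e^{-k})$. With probability $1-o(1)$, therefore, both $A_0$ and $A_\kappa$ have measure $(1+o(1))e^{-k}$.

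Call $\{z:|\,\|z\|-\sqrt d\,|\le N\}$ the *shell*. Its complement has Gaussian measure at most $2/N^2=o(e^{-k})$. In the shell, $0\le u\le\kappa/\lambda_1$. So (8) gives, for $z$ in the shell,

$$\theta\in A_0\ \Longrightarrow\ z\in K\ \Longrightarrow\ \theta\in A_\kappa.$$

Let $K'$ be the part of $K$ on which $\|z\|$ is at most its Gaussian median. With probability $1-o(1)$,

$$\gamma(K)=(3+o(1))p,\qquad\gamma(K')=(3/2+o(1))p,$$

and both bodies satisfy the hypotheses of the theorem.

Every point of $K\setminus K'$ has its direction in $A_\kappa$. An algorithm for task (i) distinguishes $K$ from $K'$. On $K$, it must therefore query a direction in $A_\kappa$ with probability at least $1/3-o(1)$. The same holds for task (ii) if we count the output as one more query.

It now suffices to prove, for every algorithm with $Q\le N$ queries, that

$$\mathbb P(\text{some queried direction lies in }A_\kappa)\le Q\,e^{1-(1-\beta)k}+o(1).\tag{9}$$

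**A regularity event.** By conditioning on its random choices, assume the algorithm is deterministic. Queries with $z=0$ or $\|z\|>R$ have known answers and can be dropped. The decision tree then contains a fixed set $\mathcal X$ of at most $2^N$ directions.

For $\theta,\theta'\in\mathcal X$, fix a unit vector $e\perp\theta$ with $\theta'\in\operatorname{span}(\theta,e)$. Let $\mathcal G$ be the event that, for all $j$ and all such pairs,

$$W_j(\theta)\le4N\qquad\text{and}\qquad|\langle a,e\rangle|\le4N\ \text{ for all }a\in\Pi_j\cap H_j(\theta).$$

Under $\gamma$, the variables $\langle a,e\rangle$ and $\langle a,\theta\rangle$ are independent. With (T1), this gives

$$\mathbb P(\mathcal G^c)\le k2^Ne^{-4N}+2k4^Ne^{-8N^2}\le e^{-2N}.$$

Suppose $\mathcal G$ holds, $j<r$, and $\operatorname{dist}(\theta,\theta')\le\eta$, where $\eta=N\delta_{j+1}=N^{-3}/s_j$. Each $a\in\Pi_j\cap H_j(\theta)$ has $|\langle a,\theta\rangle|\le2s_j$. Hence $|\langle a,\theta'\rangle|\ge|\langle a,\theta\rangle|-s_j\eta^2-4N\eta$. It follows that

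$$W_j(\theta')\ge W_j(\theta)-\kappa.\tag{10}$$

**A lazy oracle.** On a query $(\theta,u)$, read $W_r(\theta),W_{r-1}(\theta),\dots$ in this order, and stop after the first value that exceeds $\kappa$. Answer yes exactly when every layer read satisfies its inequality in (8).

On $\mathcal G$ this answer is correct. A no is always correct. If the answer is yes and reading stopped early at layer $j$, then $\lambda_ju>\kappa$. Each unread layer $i<j$ then has $\lambda_iu>\Lambda\kappa\ge4N\ge W_i(\theta)$.

From now on, run the algorithm against the lazy oracle. Call a query *$j$-clean* if $W_i(\theta)\le\kappa$ for all $i\ge j$. Every query is $(r+1)$-clean, and the 1-clean queries are those with direction in $A_\kappa$. Layer $j$ is read only at $(j+1)$-clean queries.

**Fresh queries often fail.** A query is *$j$-fresh* if it is $(j+1)$-clean and lies more than $\delta_j$ from every earlier $(j+1)$-clean query. It is *$j$-bad* if it is $j$-fresh and $W_j(\theta)>2\kappa$. Let $F_j$ and $D_j$ count the $j$-fresh and $j$-bad queries.

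Condition on all $\Pi_i$ with $i\ne j$. This determines which nodes of the tree are $(j+1)$-clean, and hence which are $j$-fresh. Fix a $j$-fresh node with direction $\theta$. Whether it is reached depends on $\Pi_j$ only through the sets $H_j(\theta')$ of its $(j+1)$-clean ancestors. Outside the union of these sets, $\Pi_j$ is independent of that event. By (T1) and (T2), the points outside the union that force $W_j(\theta)>2\kappa$ have intensity at least

$$\mu\big(1-4\kappa-2Ne^{-N^2/8}\big)\ge\mu',\qquad\text{where }\mu'=\mu(1-5/N).$$

Summing over nodes gives

$$\mathbb ED_j\ge q\,\mathbb EF_j,\qquad q=1-e^{-\mu'}.\tag{11}$$

**Counting clusters.** Join two $(j+1)$-clean queries if they are within distance $\delta_j$. Call a connected component a *$j$-cluster* if it contains a $j$-clean query. Let $X_j$ be the number of $j$-clusters. Regard each single query as an $(r+1)$-cluster, so that $X_{r+1}\le Q$.

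The earliest query of each component is $j$-fresh, so $X_j\le F_j$. We claim that, on $\mathcal G$,

$$X_j+D_j\le X_{j+1}.\tag{12}$$

Choose one $j$-clean query from each $j$-cluster, and also take all $j$-bad queries. These queries are distinct and $(j+1)$-clean, so each lies in a $(j+1)$-cluster. We show that no two lie in the same one. For $j=r$ this is immediate.

For $j<r$, a $(j+1)$-cluster has diameter at most $N\delta_{j+1}<\delta_j$. Two of the chosen clean queries are more than $\delta_j$ apart, and so are two bad queries. A bad query has $W_j>2\kappa$ and a clean one has $W_j\le\kappa$. By (10), they cannot share a cluster either. This proves (12).

**Conclusion.** Outside $\mathcal G$, we have $X_j+D_j\le2N$. Combining $X_j\le F_j$ with (11) and (12) gives

$$(1+q)\,\mathbb EX_j\le\mathbb EX_{j+1}+2Ne^{-2N}.$$

Iterating, $\mathbb EX_1\le Q(1+q)^{-r}+o(1)$.

For $x\ge0$ we have $\log(2-e^{-x})\ge x-x^2$, because the derivative of the left side is $1/(2e^x-1)\ge e^{-2x}\ge1-2x$. Therefore

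$$r\log(1+q)\ge k-\frac{5k}N-\frac{k^2}r\ge(1-\beta)k-1.$$

A 1-clean query exists exactly when $X_1\ge1$, and the lazy run agrees with the true run on $\mathcal G$. This proves (9), and hence the theorem. ∎
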